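\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark(s)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{The VC dimension of deep quantum linear classifiers\\ with semisimple dynamical Lie algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
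\maketitle

\begin{abstract}
Gyurik, van Vreumingen and Dunjko bounded the VC dimension of a family of quantum linear classifiers by one plus the dimension of the span of its observables. For deep circuits this dimension is often exponential in the number of qubits. We find its optimal replacement for every ansatz whose dynamical Lie algebra is semisimple. Firstly, we regard the span $M$ as a representation of this algebra, define an explicit quantity $K(M)\le\dim M$, and prove that the VC dimension is $O(1+K(M))$ at every depth. Secondly, we prove a matching lower bound for a random observable in $M$. All constants are absolute, and no logarithmic factor is lost. If the simple factors of the algebra have bounded dimension, the two bounds match for every observable. For example, deep matchgate circuits with a rank-one measurement have a span of dimension $4^{n-1}$, but their VC dimension is $\Theta(n^2\log n)$.
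\end{abstract}

\section{Introduction}

A quantum linear classifier encodes its input in a quantum state and compares the expectation value of an observable with a threshold~\cite{havlicek,schuld}. In the explicit version of the model, one trains the observable by conjugating a fixed measurement with a parameterized circuit. The number of examples needed to train such a model is governed by its VC dimension. Structural risk minimization, which weighs training error against complexity, is therefore only as good as the available estimate of that dimension.

Gyurik, van Vreumingen and Dunjko~\cite{gvd} proved that a family $\bO$ of observables satisfies
\begin{equation}\label{eq:gvd}
\VC(\bO)\le\dim\Span(\bO)+1\le r^2+1,
\end{equation}
where $r$ is the dimension of the sum of their images. This bound does not involve the number of gates, so it applies to arbitrarily deep circuits. However, a deep circuit reaches only a single orbit of the group generated by its gates, and an orbit can be much simpler than its span. In this paper we determine how much of the span contributes to the VC dimension.

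\paragraph{Our contributions}
We consider any ansatz with a semisimple dynamical Lie algebra $\g$. To each $\g$-invariant space $M$ of observables we attach a number $K(M)\le\dim M$ (Definition~\ref{def:K}). It is computed from the dimensions and the \emph{degrees} of the components of $M$, where the degree measures how fast the gates rotate a component. If $\g$ is simple, then
\[
K(M)=\min_{L\ge0}\Big\{\dim\g\cdot\log(1+L)+\dim\big(\text{components of $M$ of degree}>L\big)\Big\}.
\]
We prove the following.
\begin{enumerate}[label=\arabic*.]
\item The first inequality in~\eqref{eq:gvd} can be replaced by $\VC(\bO)=O(1+K(M))$, at every depth and for every feature map. A more general form of the bound also allows trainable postprocessing.
\item The new bound is optimal.
\begin{enumerate}[label=(\alph*)]
\item For every $\g$ and every $M$, a random observable in $M$ attains it up to an absolute constant. Thus no bound that depends only on the algebra and the span has a smaller order.
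\item If the simple factors of $\g$ have bounded dimension, then every observable whose orbit spans $M$ attains it.
\end{enumerate}
\end{enumerate}
For instance, take the collective rotations on $k$ blocks of qubits proposed in~\cite{gvd}, followed by the projector onto $|0\dots0\rangle$. Both bounds in~\eqref{eq:gvd} equal $r^2+1$, and we show that the VC dimension is $\Theta(\log r+k\log k)$.

\paragraph{Related work}
Many capacity bounds for quantum models count gates. Caro and Datta~\cite{carodatta} bounded the pseudo-dimension in terms of circuit size and depth. Caro et al.~\cite{caro} obtained generalization bounds governed by $T\log T$ for $T$ trainable gates. Recent bounds for fermionic circuits~\cite{kerenidis} and for trainable encodings~\cite{ryu} also count parameters, and so they grow with the depth.

The dimension of $\g$ bounds the rank of the quantum Fisher information~\cite{larocca}, and the decomposition of observables into modules appears in the theory of barren plateaus~\cite{diaz}. Closest in aim to our work is that of Ohno~\cite{ohno}, who used covering numbers to obtain a Rademacher bound that scales with $\sqrt{\dim\g}$. That bound concerns real-valued outputs. Our results show that the VC dimension of the thresholded outputs is in general not $O(\dim\g)$.

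For a model with $p$ parameters that enter polynomially with degree $\ell$, Warren's theorem gives VC dimension $O(p\log(1+\ell))$~\cite{warren,gj}. Khavari and Rabusseau~\cite{kr} applied this to tensor networks and gave lower bounds that match up to a logarithm for several formats. Basu and Parida~\cite{bp} count sign patterns on a variety in terms of its dimension and degree. Some of the upper bounds in our examples, such as $O(n^2\log n)$ for matchgates, can also be derived from Warren's theorem. What we add is a formula of the correct order for every module, together with the lower bounds.

Our proofs draw on several earlier ideas. Counting patterns through the span of products is the method of R\'onyai, Babai and Ganapathy~\cite{rbg} for zero patterns, and we use Forster's theorem~\cite{forster} to make it apply to signs. Passing from entropy on a group to independent functions follows the spirit of Pisier's work on Sidon sets~\cite{pisier}; see also~\cite{mv}. We also use random hyperplanes~\cite{gw} and standard identities for coherent states~\cite{perelomov}.

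\paragraph{Organization}
Section~\ref{sec:background} describes the model. Section~\ref{sec:upper} states the main theorem and the upper bound, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:practice} works out examples. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Background and motivation}\label{sec:background}

Logarithms are natural. Constants are absolute unless we indicate a dependence.

\subsection{Quantum linear classifiers}

For a family $\bO\subseteq\Herm(\C^{2^n})$, let $\VC(\bO)$ denote the VC dimension of the classifiers
\[
\rho\longmapsto\mathrm{sign}\big(\Tr[\cO\rho]-b\big),\qquad \cO\in\bO,\quad b\in\R,
\]
on the set of all $n$-qubit density matrices, with $\mathrm{sign}(0)=+1$. That is, $\VC(\bO)$ is the largest number of states on which these classifiers realize all labelings. It is at least $1$ because the threshold is free. Inequality~\eqref{eq:gvd} is Proposition~3 of~\cite{gvd}, whose proof applies to mixed states as well.

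An upper bound on $\VC(\bO)$ holds for every feature map. A lower bound holds for a suitably chosen feature map. The latter can be made pure by adding $n$ idle qubits, which does not change the span as a representation.

Let the ansatz consist of gates $e^{i\theta H}$, with $H$ taken from a fixed finite set of traceless Hermitian generators. Its \emph{dynamical Lie algebra} $\g$ is the real Lie algebra generated by the operators $iH$. We assume that it is semisimple:
\[
\g=\g_1\oplus\dots\oplus\g_k,\qquad \g_i\text{ simple},\qquad d_i=\dim\g_i .
\]
This holds, for example, for any set of Pauli strings in which each string $P$ anticommutes with some other string $Q$. Indeed, $[Q,[Q,P]]=4P$ then shows that $\g=[\g,\g]$.

The finite products of gates form a compact connected group $G$. If the final measurement is $\cO$, then at any depth the model's observables lie in the orbit
\[
G\cdot\cO=\{g\cO g^\dagger: g\in G\}.
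\]
Shattering a finite set involves only finitely many group elements. Hence $\VC(G\cdot\cO)$ is exactly the VC dimension of the model once a layer containing all generators is repeated often enough. We may replace $G$ by its universal cover $G_1\times\dots\times G_k$, which has the same orbits, and we do so from now on.

A \emph{module} is a $G$-invariant real subspace $M\subseteq\Herm(\C^{2^n})$, equipped with the Frobenius inner product. The main example is $M=\Span(G\cdot\cO)$. It has an orthogonal decomposition
\[
M=M_0\oplus\bigoplus_{a\in A}M_a .
\]
Here $M_0$ consists of the invariant observables. The $M_a$ are the other isotypic components, each of which collects all copies of one real irreducible representation.

\subsection{Structural risk minimization: generalization bounds}

Suppose a model has VC dimension $v$ and is trained on $m$ independent examples. With probability at least $1-\delta$, the expected error of each of its classifiers exceeds the training error by at most $O\big(\sqrt{(v+\log(1/\delta))/m}\big)$. Conversely, any learner needs $\Omega(v/\varepsilon^2)$ examples in the worst case to come within $\varepsilon$ of the best classifier in the model~\cite{ab}. Determining $v$ up to a constant therefore determines the order of the distribution-free complexity penalty.

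\section{Structural risk minimization for deep quantum linear classifiers}

\subsection{Complexity of deep quantum linear classifiers: VC dimension}\label{sec:upper}

For $X\in\g_i$, let $\|\ad X\|$ be the operator norm of $[X,\cdot\,]$ on $\g_i$.

\begin{definition}\label{def:K}
The \emph{degree} of $M_a$ with respect to $\g_i$ is
\[
\ell_{ia}=\max\big\{\|[X,\cO]\|_F:\ X\in\g_i,\ \|\ad X\|\le1,\ \cO\in M_a,\ \|\cO\|_F=1\big\}.
\]
For $S\subseteq A$, let $I(S)$ be the set of $i$ with $\ell_{ia}>0$ for some $a\in S$, and let $D(S)=\sum_{i\in I(S)}d_i$. Set $\kappa(\emptyset)=0$ and
\begin{equation}\label{eq:kappa}
\kappa(S)=\max_{w}\ \sum_{i\in I(S)}d_i\log\Big(1+\frac{D(S)}{d_i}\sum_{a\in S}w_a\ell_{ia}\Big),
\end{equation}
where $w$ ranges over the probability vectors on $S$. Finally, write $\kappa(M)=\kappa(A)$ and
\begin{equation}\label{eq:K}
K(M)=\min_{S\subseteq A}\Big\{\kappa(S)+\sum_{a\in A\setminus S}\dim M_a\Big\}.
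\end{equation}
\end{definition}

For $\g_i=\mathfrak{su}(2)$ the degree is the spin. The maximum in~\eqref{eq:kappa} is a concave program. In~\eqref{eq:K}, the components in $S$ are charged through the group, and the others are charged their full dimension, as in~\eqref{eq:gvd}. The choice $S=\emptyset$ gives $K(M)\le\dim M$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every semisimple $\g$ and every module $M$,
\[
c\,\big(1+K(M)\big)\ \le\ \max_{\cO\in M}\VC(G\cdot\cO)\ \le\ C\,\big(1+K(M)\big).
\]
\end{theorem}

The upper bound follows from a more general statement, which we prove in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $M$ be a module, and let $E\subseteq M$ and $E_0\subseteq\Herm(\C^{2^n})$ be real subspaces. Every family
\[
\bO\subseteq\{Y+g\cO g^\dagger:\ Y\in E_0,\ \cO\in E,\ g\in G\}
\]
satisfies $\VC(\bO)\le70\,\big(1+\dim E_0+\dim E+3\kappa(M)\big)$.
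\end{proposition}

To obtain the upper bound of Theorem~\ref{thm:main}, take $S$ optimal in~\eqref{eq:K} and apply the proposition to the module $\bigoplus_{a\in S}M_a$. Let $E$ be spanned by the component of $\cO$ in this module. Let $E_0$ be spanned by the other spaces $M_a$ and the invariant component of $\cO$.

\begin{remark*}
With $M=0$ and $E_0=\Span(\bO)$, the proposition gives back~\eqref{eq:gvd} for every family, up to the constant. A postprocessing function that ranges over a $q$-dimensional linear space costs an additive $O(q)$.
\end{remark*}

\subsection{Expressivity of deep quantum linear classifiers: matching lower bounds}\label{sec:lower}

The next proposition gives the lower bound of Theorem~\ref{thm:main}, and shows that typical observables attain it. The results of this section are proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:random}
There is an absolute constant $c>0$ with the following property. If $\cO$ is a standard Gaussian vector in a module $M$, then $\VC(G\cdot\cO)\ge cK(M)$ with probability at least $1-e^{-cK(M)}$.
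\end{proposition}

\begin{remark*}
Suppose that $M$ is the span of some orbit. The observables whose orbits fail to span $M$ then lie in a proper algebraic subset, so the random observable has span $M$ almost surely. Hence $1+K(M)$ is, up to a constant, the best bound that depends only on $G$ and the span.
\end{remark*}

Special observables can have smaller VC dimension. For $G=\mathrm{SU}(2^n)$, the orbit of a rank-one projector spans all observables, so $K=\Theta(4^n)$. Yet its VC dimension is $O(2^n)$ by Warren's theorem. Such exceptions require large simple factors.

\begin{proposition}\label{prop:every}
Suppose that $d_i\le d_{\max}$ for all $i$. Then every observable $\cO$ satisfies
\[
c(d_{\max})\,\big(1+\kappa(M)\big)\le\VC(G\cdot\cO)\le C\,\big(1+\kappa(M)\big),\qquad M=\Span(G\cdot\cO),
\]
where $c(d_{\max})>0$ depends only on $d_{\max}$.
\end{proposition}

Proposition~\ref{prop:random} rests on a character estimate. For $g=(g_1,\dots,g_k)\in G$ put
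\begin{equation}\label{eq:x}
x_i(g)=1-\frac{\Tr\,\Ad_{g_i}}{d_i}=\frac{\|\Ad_{g_i}-1\|_F^2}{2d_i},
\end{equation}
where $\Ad_{g_i}$ acts on $\g_i$. This quantity measures how far $g_i$ is from the center of $G_i$.

\begin{lemma}\label{lem:character}
Let $\chi_a(g)$ be the trace of the action of $g$ on $M_a$. For every $g\in G$,
\[
1-\frac{\chi_a(g)}{\dim M_a}\ \ge\ 10^{-5}\min\Big\{1,\ \sum_i\ell_{ia}\,x_i(g)\Big\}.
\]
\end{lemma}

Thus a component of degree $\ell$ distinguishes group elements at squared distance about $1/\ell$, which explains the logarithm in~\eqref{eq:kappa}. The lemma needs semisimplicity, since a character of the circle with high frequency returns to $1$ far from the identity.

\subsection{Structural risk minimization in practice}\label{sec:practice}

We evaluate the bounds for three kinds of ansatz.

\begin{itemize}
\item \emph{Collective rotations.} Split the qubits into blocks of sizes $m_1,\dots,m_k$, and use the generators $\sum X_l$, $\sum Y_l$ and $\sum Z_l$ on each block. These are the gates $S^+$ in the third example of~\cite[Section~3.3]{gvd}. Here $\g=\mathfrak{su}(2)^{\oplus k}$, and observables have spin at most $m_j$ on block $j$. Hence
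\[
\kappa(M)\le3\sum_j\log(1+km_j)
\]
for every module. The orbit of $|0\dots0\rangle\langle0\dots0|$ spans all observables on the product of the symmetric subspaces, which has dimension $r=\prod_j(m_j+1)$. This span has dimension $r^2$ and contains the component with spins $(m_1,\dots,m_k)$, so equality holds above. Proposition~\ref{prop:every} gives
\[
\VC=\Theta(\log r+k\log k).
\]

\item \emph{Single-qubit gates.} Let $\g=\mathfrak{su}(2)^{\oplus n}$, and let $\cO$ be any observable that acts nontrivially on every qubit. The components of its span correspond to the nonempty supports $T$ of its Pauli terms. The degree $\ell_{iT}$ is $1$ if $i\in T$ and $0$ otherwise. Therefore
\[
\VC(G\cdot\cO)=\Theta\Big(\max_w\sum_{i=1}^n\log\big(1+n\Pr_{T\sim w}[i\in T]\big)\Big),
\]
where $w$ ranges over distributions on these supports. For $\cO=Z_1\cdots Z_q+\sum_iZ_i$ this is $\Theta(n+q\log q)$. At $q\approx n/\log n$ the VC dimension is thus linear in $n$, whereas the number of parameters times the logarithm of the degree has order $n\log n$.

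\item \emph{Matchgates.} Let $\g=\mathfrak{so}(2n)$ with $n\ge3$. For $2\le q<n$, the Hermitian Majorana monomials of length $q$ span an irreducible module of dimension $\binom{2n}{q}$ and degree $q/2$. So
\[
K=\min\Big\{\tbinom{2n}{q},\ n(2n-1)\log(1+q/2)\Big\}=\Theta(n^2\log q).
\]
No component of $\Herm(\C^{2^n})$ has degree above $n/2$, so every observable has VC dimension $O(n^2\log n)$. In Appendix~\ref{app:vacuum} we show that the vacuum projector attains this order. Its orbit spans a space of dimension $4^{n-1}$.
\end{itemize}

In the first and third examples, a rank-one measurement already has the largest possible order of VC dimension. Restricting the rank of a fixed final measurement therefore cannot reduce the order of the worst-case complexity of these deep models. Restricting its degree does, by the amount that $K$ specifies.

We leave two cases open. The first is the exact order for a prescribed, non-random observable when $\g$ has large simple factors. The second is that of algebras with a nontrivial center. There the upper bound applies through any semisimple algebra containing $\g$, but we do not claim that it is tight.

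\appendix

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\subsection{Conventions and standard facts}\label{app:facts}

Consider one compact simple factor, of dimension $d$ and rank $\rk$. Let $h$ be its Coxeter number and $h^\vee$ its dual Coxeter number. When discussing weights, we multiply Lie algebra elements by $-i$ so that they act as Hermitian operators. We identify weights with elements of a Cartan subalgebra through the invariant inner product $\inp{\cdot}{\cdot}$ in which long roots have squared length $2$. We use the following standard facts~\cite{bourbaki,humphreys,bgl}.
\begin{enumerate}[label=(F\arabic*)]
\item There are $h\cdot\rk\le d$ roots. The heights of the positive roots lie in $\{1,\dots,h-1\}$, and each value occurs at most $\rk$ times. The same holds for the coroots.
\item Every root has squared length at least $2/3$. The highest root $\tilde\alpha$ is long. The coefficients of $\tilde\alpha^\vee$ in the basis of simple coroots lie between $1$ and $6$.
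\item The Killing form is $2h^\vee\inp{\cdot}{\cdot}$, and $d\le2(h^\vee)^2$.
\item In the Riemannian metric given by the Killing form, the group has Ricci curvature $1/4$. Hence $\mathrm{Var}\,f\le4\,\E|\nabla f|^2$ under the Haar measure. Matrix coefficients of the adjoint representation satisfy $\Delta f=-f$.
\end{enumerate}

Let $V_\mu$ be the irreducible complex representation with highest weight $\mu=\sum_jm_j\omega_j$, where the $\omega_j$ are the fundamental weights. Let $\ell(\mu)$ be the largest operator norm on $V_\mu$ of an element $X$ with $\|\ad X\|\le1$. This quantity is subadditive: if $V_\mu$ occurs in $V_\lambda\otimes V_{\lambda'}$, then $\ell(\mu)\le\ell(\lambda)+\ell(\lambda')$. Moreover $\|\ad\tilde\alpha^\vee\|=2$. Together with (F2), this gives
\begin{equation}\label{eq:labels}
\sum_jm_j\le\inp{\mu}{\tilde\alpha^\vee}\le2\ell(\mu),\qquad \ell(\mu)\le\sum_jm_j\ell(\omega_j).
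\end{equation}

The complexification of $M_a$ is a sum of copies of an irreducible representation $V_{\lambda_1}\otimes\dots\otimes V_{\lambda_k}$ and of its dual, and $\ell_{ia}=\ell(\lambda_i)$. By~\eqref{eq:labels}, a nonzero degree is at least $1/2$.

Given a nonempty $S\subseteq A$, choose for each $i\in I(S)$ some $a(i)\in S$ with $\ell_{i\,a(i)}>0$. The probability vector $w^\circ=\sum_{i\in I(S)}(d_i/D(S))\,\delta_{a(i)}$ satisfies
\begin{equation}\label{eq:baseline}
\frac{D(S)}{d_i}\sum_aw^\circ_a\ell_{ia}\ge\frac12\qquad\text{for all }i\in I(S).
\end{equation}
In particular $\kappa(S)\ge D(S)\log(3/2)$, so $D(S)\le3\kappa(S)$.

\subsection{Proof of Proposition~\ref{prop:upper}}

Shattering forces products of the decision functions to span a large space. Representation theory limits the size of that space.

\begin{lemma}\label{lem:products}
Let $f_1,\dots,f_m$ be real functions on a set. Suppose that for each $y\in\{\pm1\}^m$ there is a point $\xi_y$ with $y_jf_j(\xi_y)>0$ for all $j$. Then the products $\prod_{j\in J}f_j$, for $J\subseteq\{1,\dots,m\}$, span a space of dimension at least $2^{m/2}$.
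\end{lemma}

\begin{proof}
Forster's theorem~\cite{forster} states that a real matrix with nonzero entries and sign pattern $H\in\{\pm1\}^{N\times N}$ has rank at least $N/\|H\|$. The matrix $\big(\prod_{j\in J}f_j(\xi_y)\big)_{y,J}$ has the sign pattern $\big(\prod_{j\in J}y_j\big)_{y,J}$. This is the Walsh--Hadamard matrix, for which $N=2^m$ and $\|H\|=2^{m/2}$.
\end{proof}

\begin{lemma}\label{lem:count}
For a compact simple Lie algebra of dimension $d$,
\[
\sum_\mu(\dim V_\mu)^2\,\big(1+\ell(\mu)/d\big)^{-3d}\le e^{5d},
\]
where the sum runs over all dominant weights.
\end{lemma}

\begin{proof}
Write $\ell=\ell(\mu)$. By Weyl's dimension formula and (F1),
\[
\dim V_\mu=\prod_{\alpha>0}\Big(1+\frac{\inp{\mu}{\alpha^\vee}}{\mathrm{ht}\,\alpha^\vee}\Big)\le\prod_{\alpha>0}\frac{h}{\mathrm{ht}\,\alpha^\vee}\ \prod_{\alpha>0}\Big(1+\frac{\inp{\mu}{\alpha^\vee}}{h}\Big).
\]
The first product on the right is at most $(h^h/h!)^{\rk}\le e^d$. Let $H_0$ be half the sum of the positive coroots. Each positive root takes its height as its value on $H_0$, so $\|\ad H_0\|\le h$. Hence $\sum_{\alpha>0}\inp{\mu}{\alpha^\vee}\le2h\ell$.

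There are at most $d/2$ positive roots, and $(1+s/p)^p$ increases with $p$ for $s\ge0$. By the AM--GM inequality, the second product is therefore at most $(1+4\ell/d)^{d/2}$. Thus
\[
(\dim V_\mu)^2\le(4e^2)^d(1+\ell/d)^d .
\]
Likewise, \eqref{eq:labels} and the AM--GM inequality give $\prod_j(1+m_j/2)\le(1+\ell/d)^d$. The sum in the lemma is therefore at most
\[
(4e^2)^d\Big(\sum_{s=0}^\infty(1+s/2)^{-2}\Big)^{\rk}\le(12e^2)^d\le e^{5d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $p=1+\dim E_0+\dim E$, $\kappa=\kappa(M)$ and $D=D(A)$. If $A$ is empty, the claim follows from~\eqref{eq:gvd}, so assume that it is not.

Suppose that $\rho_1,\dots,\rho_m$ are shattered. By slightly lowering the thresholds, we can realize every labeling with strict inequalities. Lemma~\ref{lem:products} then applies to the functions
\[
f_j(Y,\cO,b,g)=\Tr[Y\rho_j]+\Tr[g\cO g^\dagger\rho_j]-b .
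\]
A product of at most $m$ of them is a polynomial of degree at most $m$ in the $p$ coordinates of $(Y,\cO,b)$. Its coefficients lie in the span of the matrix coefficients of $(\C\oplus M_\C)^{\otimes m}$. Let $\mathcal R$ be the set of highest weights $\mu=(\mu_i)_{i\in I(A)}$ that occur in this representation. Then
\begin{equation}\label{eq:hilbert}
2^{m/2}\le\binom{m+p}{p}\sum_{\mu\in\mathcal R}\ \prod_i(\dim V_{\mu_i})^2 .
\end{equation}

Each $\mu\in\mathcal R$ occurs in a tensor product of at most $m$ of the complexified components $M_a$. By subadditivity, there is a probability vector $w$ on $A$ with $\ell(\mu_i)\le m\sum_aw_a\ell_{ia}$ for all $i$. Since $1+st\le(1+s)(1+t)$ for $s,t\ge0$, it follows that
\[
\sum_id_i\log\big(1+\ell(\mu_i)/d_i\big)\le\kappa+D\log(1+m/D).
\]
Multiplying Lemma~\ref{lem:count} over $i\in I(A)$, we see that the sum in~\eqref{eq:hilbert} is at most $e^{5D+3\kappa}(1+m/D)^{3D}$. Also $\binom{m+p}{p}\le e^p(1+m/p)^p$.

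Let $B=p+3\kappa$, so that $p,D\le B$. The function $s\log(1+m/s)$ increases with $s$. Taking logarithms in~\eqref{eq:hilbert} thus gives
\[
\frac{\log2}{2}\cdot\frac mB\le6+4\log\Big(1+\frac mB\Big).
\]
This inequality fails for $m/B\ge70$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:character}}

We need two estimates for a single simple factor. The first bounds the overlap of coherent states.

\begin{lemma}\label{lem:overlap}
Let $\omega$ be a fundamental weight, let $\pi$ be the representation on $V_\omega$, and let $v$ be a unit highest weight vector. Then $\ell(\omega)\le3|\omega|^2$, and every group element $g$ satisfies
\[
|\inp{v}{\pi(g)v}|\le\exp\big(-|\Ad_g\omega-\omega|^2/24\big).
\]
\end{lemma}

\begin{proof}
Every element of the algebra is conjugate into the Cartan subalgebra, and the weights of $V_\omega$ lie in the convex hull of the Weyl orbit of $\omega$. So $\ell(\omega)=\inp{\omega}{X}$ for some $X$ in the Cartan subalgebra with $|\inp{\alpha}{X}|\le1$ for all roots $\alpha$. By (F2), a nonzero $|\inp{\omega}{\alpha}|$ is at least $1/3$. By (F3),
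\[
2h^\vee\inp{\omega}{X}=\sum_\alpha\inp{\omega}{\alpha}\inp{\alpha}{X}\le3\sum_\alpha\inp{\omega}{\alpha}^2=6h^\vee|\omega|^2 .
\]
This proves the first claim.

For the second claim, let $T=|\omega|^2-\pi(\omega)$. All weights of $V_\omega$ have length at most $|\omega|$, so $T$ is positive semidefinite with kernel $\C v$. Put $u=\pi(g)v$ and $Y=\Ad_g^{-1}\omega$. The mean of $T$ in the state $u$ is
\[
|\omega|^2-\inp{\omega}{Y}=\tfrac12|Y-\omega|^2 .
\]
Write $Y=Y_0+\sum_{\alpha>0}(c_\alpha E_\alpha+\bar c_\alpha E_{-\alpha})$, with $Y_0$ in the Cartan subalgebra. Here the root vectors satisfy $E_{-\alpha}=E_\alpha^\dagger$ and $[E_\alpha,E_{-\alpha}]=\alpha$, so $|Y-Y_0|^2=2\sum_{\alpha>0}|c_\alpha|^2$. By (F2), the variance of $T$ in the state $u$ is
\[
\Big\|\sum_{\alpha>0}\bar c_\alpha\pi(E_{-\alpha})v\Big\|^2=\sum_{\alpha>0}|c_\alpha|^2\inp{\omega}{\alpha}\le3|Y-Y_0|^2\le3|Y-\omega|^2 .
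\]
So at every point of the orbit of $v$, the variance of $T$ is at most six times its mean.

By the Iwasawa decomposition, the compact group and its complexification have the same orbit through the line $\C v$. Hence $e^{-sT/2}u$ is a multiple of a vector in the orbit of $v$ for each $s\ge0$. Let $Z(s)=\inp{u}{e^{-sT}u}$ and $m(s)=-Z'(s)/Z(s)$. Then $m(s)$ and $-m'(s)$ are the mean and the variance of $T$ in the normalization of $e^{-sT/2}u$. It follows that $m'\ge-6m$, and so $m(s)\ge m(0)e^{-6s}$. Finally,
\[
|\inp{v}{u}|^2=\lim_{s\to\infty}Z(s)=\exp\Big(-\int_0^\infty m(s)\,ds\Big)\le\exp\big(-|Y-\omega|^2/12\big),
\]
and $|Y-\omega|=|\Ad_g\omega-\omega|$.
\end{proof}

\begin{lemma}\label{lem:fourth}
Let $X,Y$ be elements of a compact simple Lie algebra, and let $f(y)=\inp{\Ad_yX}{Y}$ for a Haar random group element $y$. Then $\E f^4\le300\,(\E f^2)^2$.
\end{lemma}

\begin{proof}
The claim is invariant under scaling, so in this proof we use the Killing inner product and its norm. By Schur orthogonality, $\sigma^2:=\E f^2=|X|^2|Y|^2/d$. By (F3) we have $\|\ad X\|^2\le|X|^2/h^\vee$, and hence $\|\ad X\|^2\|\ad Y\|^2\le2\sigma^2$.

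Let $\varphi=|\nabla f|^2=|[\Ad_yX,Y]|^2$. Differentiating once more gives
\[
|\nabla\varphi|^2\le4\|\ad X\|^2\|\ad Y\|^2\varphi\le8\sigma^2\varphi .
\]
Since $\Delta f=-f$, integration by parts gives $\E\varphi=\sigma^2$ and $\E f^4=3\,\E f^2\varphi$. The Poincar\'e inequality in (F4) gives $\E\varphi^2\le\sigma^4+32\sigma^4$. By the Cauchy--Schwarz inequality, $\E f^4\le9\,\E\varphi^2\le297\sigma^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:character}]
Let $(\pi,V)$ be an irreducible constituent of the complexification of $M_a$. Write its highest weights as $\lambda_i=\sum_jm_{ij}\omega_{ij}$, and let $v$ be a unit highest weight vector. By Schur's lemma,
\[
\frac{\chi_a(g)}{\dim M_a}=\mathrm{Re}\,\frac{\Tr\,\pi(g)}{\dim V}=\mathrm{Re}\ \E_y\inp{v}{\pi(y^{-1}gy)v},
\]
with $y$ Haar random in $G$. We can realize $v$ as a tensor product of highest weight vectors of fundamental representations, with $m_{ij}$ factors of type $\omega_{ij}$. Lemma~\ref{lem:overlap} then bounds the right-hand side by $\E e^{-Q}$, where
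\[
Q=\frac1{24}\sum_{i,j}m_{ij}\,\big|(\Ad_{g_i}-1)\Ad_{y_i}\omega_{ij}\big|^2 .
\]
Put $s=\sum_i\ell_{ia}x_i(g)$. By Schur orthogonality, \eqref{eq:x}, \eqref{eq:labels} and the first claim of Lemma~\ref{lem:overlap},
\[
\E Q=\frac1{12}\sum_{i,j}m_{ij}|\omega_{ij}|^2x_i(g)\ge\frac{s}{36}.
\]

Expanding in orthonormal bases writes $Q$ as a sum of squares of functions of the kind in Lemma~\ref{lem:fourth}. The triangle inequality in $L^2$ then gives $\E Q^2\le300(\E Q)^2$. By the Paley--Zygmund inequality, $Q\ge\E Q/2$ with probability at least $1/1200$. Therefore
\[
1-\E e^{-Q}\ge\frac{1-e^{-s/72}}{1200}\ge10^{-5}\min\{1,s\}.\qedhere
\]
\end{proof}

\subsection{From distances on the group to shattered sets}

We first show that a Haar random element is rarely close to the center.

\begin{lemma}\label{lem:smallball}
For Haar random $g$ and $s\ge0$, we have $\E\,e^{-sd_ix_i(g)}\le(1+2s)^{-d_i/2}$. For $\theta$ uniform in $[0,2\pi)$, we have $\E\,e^{-s\sin^2\theta}\le(1+s)^{-1/2}$.
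\end{lemma}

\begin{proof}
Let $u=d_ix_i=d_i-\Tr\,\Ad_{g_i}$. By (F4), $\Delta u=d_i-u$. As $X$ runs through a Killing-orthonormal basis of $\g_i$, the operators $\ad X$ are traceless and orthonormal in the Frobenius inner product. The derivative of $u$ along $X$ is $-\Tr[\ad X\,(\Ad_{g_i}-1)]$. Bessel's inequality thus gives $|\nabla u|^2\le\|\Ad_{g_i}-1\|_F^2=2u$. Integrating by parts,
\[
\E\big[(d_i-u)e^{-su}\big]=s\,\E\big[|\nabla u|^2e^{-su}\big]\le2s\,\E\big[ue^{-su}\big].
\]
For $Z(s)=\E e^{-su}$ this says $Z'/Z\le-d_i/(1+2s)$, and the first claim follows by integration. For $u=\sin^2\theta$ we have $u''=2-4u$ and $(u')^2\le4u$. The same argument gives $Z'/Z\le-1/(2+2s)$.
\end{proof}

The next lemma decides how many states to devote to each component. It is the step that produces the minimum in~\eqref{eq:K}.

\begin{lemma}\label{lem:allocation}
Let $0<\beta\le1/2$ and $\eta=e^{-6/\beta}/4$. Let $x_1,\dots,x_k$ be independent, bounded, nonnegative random variables such that
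\[
\E\,e^{-sd_ix_i}\le(1+s)^{-\beta d_i}\qquad\text{for all }s\ge0 .
\]
Put $z_a=\min\{1,\sum_i\ell_{ia}x_i\}$, and let numbers $n_a\ge0$ be given for $a\in A$. Then there are $t_a\in[0,n_a]$ such that $\Phi=-\log\E\exp(-\sum_at_az_a)$ satisfies
\[
\Phi\ge\eta\sum_at_a\qquad\text{and}\qquad\Phi\ge\frac\eta2\,\min_{S\subseteq A}\Big\{\kappa(S)+\sum_{a\in A\setminus S}n_a\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $t$ to maximize $\Phi(t)-\eta\sum_at_a$ over the box $\prod_a[0,n_a]$. Comparing with $t=0$ gives the first inequality. Let $S=\{a:t_a<n_a\}$, so that $\Phi\ge\eta\sum_{a\notin S}n_a$. Since $\eta\le\beta/2$, it remains to show that $\Phi\ge\beta\kappa(S)/2$. We may assume that $S$ is nonempty, and we write $D=D(S)$.

Let $P=\prod_iP_i$ be the law of $(x_i)_i$. Let $\mu$ have density $\exp(\Phi-\sum_at_az_a)$ with respect to $P$, and let $\mu_i$ be its marginals. The optimality of $t$ gives
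\begin{equation}\label{eq:kkt}
\E_\mu z_a=\frac{\partial\Phi}{\partial t_a}\le\eta\qquad\text{for }a\in S.
\end{equation}
Since $P$ is a product measure, the relative entropies satisfy
\begin{equation}\label{eq:kl}
\Phi\ge\Phi-\sum_at_a\E_\mu z_a=\KL(\mu\|P)\ge\sum_{i\in I(S)}\KL(\mu_i\|P_i).
\end{equation}

Let $w^*$ attain the maximum in~\eqref{eq:kappa}, and let $w=(w^*+w^\circ)/2$, with $w^\circ$ as in~\eqref{eq:baseline}. For $i\in I(S)$ put $L_i=(D/d_i)\sum_aw_a\ell_{ia}$. Then $4L_i\ge1+(D/d_i)\sum_aw_a^*\ell_{ia}$, and so
\begin{equation}\label{eq:L}
\sum_{i\in I(S)}d_i\log(4L_i)\ge\kappa(S).
\end{equation}
Define
\[
\psi_i=\frac{\sum_{a\in S}w_a\ell_{ia}\mathbf 1[z_a<1]}{\sum_{a\in S}w_a\ell_{ia}}\in[0,1],\qquad \xi_i=\E_\mu[x_i\psi_i].
\]
By~\eqref{eq:kkt}, we have $\E_\mu[1-\psi_i]\le\eta$ and
\begin{equation}\label{eq:budget}
\sum_{i\in I(S)}d_iL_i\xi_i=D\sum_{a\in S}w_a\,\E_\mu\big[z_a\mathbf 1[z_a<1]\big]\le\eta D .
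\end{equation}

Consider the event $B_i=\{x_i\le4\xi_i\}$. It is likely under $\mu$, because
\[
\mu(B_i^c)\le\E_\mu[\psi_i\mathbf 1_{B_i^c}]+\eta\le\tfrac14+\eta\le\tfrac12 .
\]
Under $P$, Markov's inequality gives $P(B_i)\le e^{4sd_i\xi_i}(1+s)^{-\beta d_i}$ for every $s\ge0$. Take $s=L_i/\eta$ and apply the data processing inequality to the indicator of $B_i$:
\[
\KL(\mu_i\|P_i)\ge\frac12\log\frac1{P(B_i)}-\log2\ge\frac{\beta d_i}2\log\frac{L_i}\eta-\frac{2d_iL_i\xi_i}{\eta}-\log2 .
\]
Summing over $i\in I(S)$ and using~\eqref{eq:kl}, \eqref{eq:L} and~\eqref{eq:budget}, we obtain
\[
\Phi\ge\frac\beta2\Big(\kappa(S)+D\log\frac1{4\eta}\Big)-3D=\frac\beta2\,\kappa(S).\qedhere
\]
\end{proof}

The last lemma turns such an exponential estimate into a shattered set.

\begin{lemma}\label{lem:hyperplanes}
Let $\cO',\cO''$ be independent, identically distributed elements of an orbit $G\cdot\cO$. Let $F_a$ be finitely many real-linear maps from $\Herm(\C^{2^n})$ to Euclidean spaces, each vanishing on the identity, such that $F_a\cO'$ is always a unit vector. Suppose that $t_a\ge0$, $\Psi\ge0$ and $B\ge1$ satisfy
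\[
\E\exp\Big(-\sum_at_a\big(1-\inp{F_a\cO'}{F_a\cO''}\big)\Big)\le e^{-\Psi},\qquad\sum_at_a\le B\Psi .
\]
Then $\VC(G\cdot\cO)\ge c_B\Psi$, where $c_B>0$ depends only on $B$.
\end{lemma}

\begin{proof}
Since the VC dimension is at least $1$, we may assume that $\Psi\ge3$. For each $a$, independently draw a Poisson number, with mean $\pi t_a$, of standard Gaussian vectors $\zeta$ in the target space of $F_a$. Each of them defines a linear functional $\inp{\zeta}{F_a\,\cdot\,}$ on observables.

Such a functional gives different signs to $\cO'$ and $\cO''$ with probability $\vartheta_a/\pi$, where $\vartheta_a$ is the angle between $F_a\cO'$ and $F_a\cO''$. Hence all signs agree with probability $\E\exp(-\sum_at_a\vartheta_a)$. This is at most $e^{-\Psi}$, because $\vartheta\ge1-\cos\vartheta$.

By two applications of Markov's inequality, we can fix $m\le10B\Psi$ functionals whose signs on $\cO'$ and $\cO''$ all agree with probability at most $3e^{-\Psi}$. A distribution with this collision probability has at least $e^\Psi/3\ge e^{\Psi/2}$ points in its support. So the functionals take at least $e^{\Psi/2}$ sign patterns on the orbit.

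Write the functionals as $\Tr[X_j\,\cdot\,]$ with $X_j$ Hermitian. Each $X_j$ is traceless, so $\rho_j=2^{-n}I+\varepsilon X_j$ is a state for small $\varepsilon>0$. With the threshold $b=2^{-n}\Tr\,\cO$, we have
\[
\Tr[g\cO g^\dagger\rho_j]-b=\varepsilon\,\Tr[X_j\,g\cO g^\dagger].
\]
The model therefore realizes at least $e^{\Psi/2}$ labelings of these states. Let $v\ge1$ be the size of their largest shattered subset. The Sauer--Shelah lemma~\cite{ab} bounds the number of labelings by $(em/v)^v$. Thus
\[
\frac12\le\frac v\Psi\log\frac{10eB\Psi}{v},
\]
which bounds $v/\Psi$ from below in terms of $B$ alone.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
We may assume that $A$ is nonempty. Let $g$ be Haar random in $G$, so that the variables $x_i(g)$ are independent. By Lemma~\ref{lem:smallball}, we can apply Lemma~\ref{lem:allocation} to them with $\beta=1/2$ and $n_a=\dim M_a$. We obtain numbers $t_a\in[0,n_a]$ with
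\[
\Phi\ge\eta\sum_at_a,\qquad \Phi\ge\eta K(M)/2,
\]
where $\eta$ is absolute.

Let $\cO_a$ be the component of the Gaussian observable $\cO$ in $M_a$. The vectors $v_a=\cO_a/\|\cO_a\|_F$ are independent and uniform on the unit spheres of the $M_a$. Let $F_a$ be the orthogonal projection onto $M_a$, divided by $\|\cO_a\|_F$. It vanishes on the identity, since $M_a$ has no nonzero invariant vector.

Let $R_a(g)$ be the orthogonal map by which $g$ acts on $M_a$, and put $B_a(g)=1-(R_a(g)+R_a(g)^{\mathsf T})/2$. For the invariant distribution on $G\cdot\cO$, the expectation in Lemma~\ref{lem:hyperplanes} equals
\[
Z(\cO)=\E_g\exp\Big(-\sum_at_a\inp{v_a}{B_a(g)v_a}\Big).
\]

Fix $g$ and $a$, and let $b_1,\dots,b_{n_a}\in[0,2]$ be the eigenvalues of $B_a(g)$. The norm of $\cO_a$ is independent of $v_a$, and $\E\|\cO_a\|_F^2=n_a$. By Jensen's inequality,
\[
\E\,e^{-t_a\inp{v_a}{B_a(g)v_a}}\le\E\,e^{-(t_a/n_a)\inp{\cO_a}{B_a(g)\cO_a}}=\prod_j\Big(1+\frac{2t_ab_j}{n_a}\Big)^{-1/2}.
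\]
Here $2t_ab_j/n_a\le4$ because $t_a\le n_a$, and $\log(1+s)\ge2s/5$ on $[0,4]$. By Lemma~\ref{lem:character}, the product is therefore at most
\[
\exp\Big(-\frac25\,t_a\Big(1-\frac{\chi_a(g)}{n_a}\Big)\Big)\le e^{-c_0t_az_a},\qquad c_0=4\cdot10^{-6}.
\]
Multiply over $a$, average over $g$, and use the concavity of $s\mapsto s^{c_0}$. This gives $\E Z(\cO)\le e^{-c_0\Phi}$.

By Markov's inequality, $Z(\cO)\le e^{-c_0\Phi/2}$ with probability at least $1-e^{-c_0\Phi/2}$. On this event, Lemma~\ref{lem:hyperplanes} applies with $\Psi=c_0\Phi/2$ and $B=2/(c_0\eta)$. Since $\Phi\ge\eta K(M)/2$, the proposition follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:every}}

\begin{proof}
The upper bound is a case of Proposition~\ref{prop:upper}. For the lower bound we restrict the orbit to a suitable torus. In this proof, $c_1,c_2\in(0,1]$ depend only on $d_{\max}$.

Since the orbit spans $M$, the observable has a nonzero component in each $M_a$. So for each $a$ there are an irreducible constituent $V_a$ of the complexification of $M_a$ and an equivariant projection $P_a$ onto it with $P_a\cO\ne0$. We take $P_a$ orthogonal, so it vanishes on the identity.

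Let $(\lambda_i)_i$ be the highest weights of $V_a$, and put $q_{ia}=\inp{\lambda_i}{\tilde\alpha_i^\vee}$. There are finitely many compact simple algebras of dimension at most $d_{\max}$. Hence~\eqref{eq:labels} gives $q_{ia}\ge c_1\ell_{ia}$.

Consider the torus $T(\theta)=\exp\big(\sqrt{-1}\sum_i\theta_i\tilde\alpha_i^\vee\big)$, with $\theta\in[0,2\pi)^k$. Apply the lowering operators of the highest roots to the highest weight vector of $V_a$. This produces unit vectors $e_{a,\nu}\in V_a$ with
\[
T(\theta)e_{a,\nu}=e^{\sqrt{-1}\,\nu\cdot\theta}e_{a,\nu},\qquad\nu\in\prod_i\{q_{ia},q_{ia}-2,\dots,-q_{ia}\}.
\]
By irreducibility, none of the functions $g\mapsto\inp{e_{a,\nu}}{P_a(g\cO g^\dagger)}$ vanishes identically. They are real analytic and $G$ is connected, so they are all nonzero at some common point $g_0$. Put $\cO_0=g_0\cO g_0^\dagger$.

Let $p_{a,\nu}$ be the probability of $\nu$ when the coordinates $\nu_i$ are independent and $\nu_i$ is a sum of $q_{ia}$ independent random signs. Define
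\[
F_aY=\Big(\sqrt{p_{a,\nu}}\ \frac{\inp{e_{a,\nu}}{P_aY}}{\inp{e_{a,\nu}}{P_a\cO_0}}\Big)_\nu ,
\]
and regard its complex target space as a real Euclidean space. For $\cO_\theta=T(\theta)\cO_0T(\theta)^\dagger$, the vector $F_a\cO_\theta$ has entries $\sqrt{p_{a,\nu}}\,e^{\sqrt{-1}\,\nu\cdot\theta}$, so it is a unit vector. Put $x_i=\sin^2(\theta_i-\theta_i')$. Then
\[
\inp{F_a\cO_\theta}{F_a\cO_{\theta'}}=\prod_i\cos^{q_{ia}}(\theta_i-\theta_i')\le\exp\Big(-\frac12\sum_iq_{ia}x_i\Big)\le1-c_2\min\Big\{1,\sum_i\ell_{ia}x_i\Big\}.
\]

Let $\theta$ and $\theta'$ be independent and uniform. By Lemma~\ref{lem:smallball}, the $x_i$ satisfy the hypothesis of Lemma~\ref{lem:allocation} with $\beta=1/(2d_{\max})$. Apply that lemma with $n_a=\kappa(M)$ for all $a$, so that the minimum in it equals $\kappa(M)$. We get $\Phi\ge\eta\kappa(M)/2$ and $\Phi\ge\eta\sum_at_a$. By concavity of $s\mapsto s^{c_2}$, the hypotheses of Lemma~\ref{lem:hyperplanes} hold with $\Psi=c_2\Phi$ and $B=1/(c_2\eta)$. Together with $\VC(G\cdot\cO)\ge1$, this proves the lower bound.
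\end{proof}

\subsection{The vacuum projector under matchgate circuits}\label{app:vacuum}

We prove the lower bound $\Omega(n^2\log n)$ stated in Section~\ref{sec:practice}, for $n\ge3$. The vacuum $v$ is a highest weight vector of a half-spin representation of $\mathfrak{so}(2n)$, with weight $\omega=(\frac12,\dots,\frac12)$. Let $p(g)=|\inp{v}{gv}|^2$. For Haar random $g$, Schur orthogonality and Weyl's formula give
\[
\E\,p^j=\frac1{\dim V_{j\omega}}=\prod_{1\le l<l'\le n}\Big(1+\frac{j}{2n-l-l'}\Big)^{-1}\le\Big(1+\frac j{2n}\Big)^{-n(n-1)/2}.
\]
Take $t=n^2\log n$. For $j\ge t/2$ we have $1+j/(2n)\ge\sqrt n$, so the right-hand side is at most $e^{-t/6}$. A Poisson variable with mean $t$ is below $t/2$ with probability at most $e^{-t/8}$. Hence
\[
\E\,e^{-t(1-p)}=\sum_{j\ge0}\frac{e^{-t}t^j}{j!}\,\E\,p^j\le e^{-t/8}+e^{-t/6}\le e^{-t/20}.
\]

Let $F$ send an observable to its traceless part, divided by $\sqrt{1-2^{-n}}$. It sends rank-one projectors to unit vectors. Two such projectors with overlap $p$ are sent to vectors with inner product $(p-2^{-n})/(1-2^{-n})\le p$. Lemma~\ref{lem:hyperplanes}, with $\Psi=t/20$ and $B=20$, now gives VC dimension $\Omega(n^2\log n)$. \qed

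\end{document}
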